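# Delays and the Critical Size of Cooperating Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Huberman–Glance model of social dilemmas, individuals with horizon $H$ act on noisy, delayed reports of the fraction cooperating, and they contribute because they believe that others will follow. We ask how large the group can be if the deterrent has to be real. We assume independent reports and allow any common memoryless rule, which may randomize and may tend to keep the present action. We require an approximate equilibrium with lasting cooperation at a fixed level below one third. Without delay the critical size is $O(H\log H)$. For a delay $\tau$ between suitable constant multiples of $\log H$ and $H$ it is $e^{\Theta(\tau)}$, and no delay gives more than $e^{O(H)}$. The exponential sizes are attained by a collective oscillation that exposes a single defector.

## 1. Introduction

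A selfish individual has reason to contribute to a common good only if shirking would change what the others do. In a large group this is hard to arrange, since one missing contribution is lost in the errors of observation. How large a cooperating group can be therefore depends on how much influence one member can have.

Huberman and Glance [1] treated this influence as a matter of belief. Their agents expect an action to spread through a group of size $n$ in a time proportional to $n$, which gives a critical size linear in the horizon. They also found that delays in information set off oscillations and chaos, and they concluded that cooperation calls for small units with timely information.

Here we keep their dynamics, replace the believed influence by the actual one, and optimize over the members' rule of behavior. Members have no memory beyond their present action and receive independent noisy reports. We ask that no one can gain more than a small fixed amount by deviating.

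With timely information, we show that the linear law cannot be improved by more than a logarithm. With a suitable delay, the critical size is exponential in the horizon, at any fixed level of cooperation below one third. Matching upper bounds determine the logarithm of this size up to a constant factor. Thus a delay is necessary for cooperation in very large groups of this kind.

The reason is that a delay lets the group do two incompatible things in turn. To make one defector stand out, all the others must cooperate. To pool their observations, they must act differently according to what they have seen. With a delay, the group can be unanimous first and report on its own unanimity afterwards.

Section 2 reviews earlier work and describes the model. Section 3 defines the critical size and states the results. Section 4 proves the upper bounds, and Section 5 constructs the oscillating group.

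## 2. Social Dilemmas

The difficulty of collective action in large groups goes back to Olson [2]. In repeated games it takes the form of theorems that force nearly myopic play when the signals, taken together, are insensitive to any one action [3, 4]. Sugaya and Wolitzky [5] relate the feasible group size to discounting and to the capacity of the monitoring channel, and find collective punishment particularly weak. These results do not settle our question. One report says almost nothing about an individual, but the $n$ independent reports issued per unit time say a good deal. The issue is whether memoryless members can combine them through their actions.

Related questions arise in distributed computing. Becchetti et al. [8] showed that memoryless agents who update asynchronously need time of order $n$ to follow one stubborn agent. Our bound without delay also uses their device of comparing two birth–death chains. Polylogarithmic time is possible with synchronous updates and error-free samples [9], or with noisy samples and memory [10]. From [10] we take the idea of listening against a uniform background and then amplifying. Our members have neither synchrony nor memory, their observations are noisy, and the exceptional member is an adversary.

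Abreu, Milgrom and Pearce [6] showed that releasing information in blocks can strengthen incentives, by keeping a potential deviator uninformed. The mechanism here is different, since our deviator may know everything. The use of statistical reviews to support approximate equilibria is due to Radner [7].

### *The model*

Member $i$ either cooperates ($k_i=1$) or defects ($k_i=0$). Let $f$ be the fraction cooperating and $D=n(1-f)$ the number of defectors. Utility accrues at the rate

$$U_i=bf-ck_i,\qquad b>c>0. \tag{1}$$

Each member wakes at the rings of his own Poisson clock of rate one, and can change his action only then. On waking at time $t$ he receives a count $Y$ of those who were cooperating just before $t-\tau$. Each action is registered correctly with probability $p$, where $1/2<p<1$. All errors are independent, both within a count and between counts. We call the unbiased estimate

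$$y=\frac{Y/n-(1-p)}{2p-1}$$

his *report*, and write $P_m$ and $E_m$ for its law and expectation when $m$ members were defecting. This is the symmetric case of the dynamics in [1]. Up to an additive constant, Eq. 1 is the expected utility used there, with a factor $2p-1$ absorbed into $b$.

## 3. Beliefs and Incentives

A *rule* is a pair of functions $r(y)\in[1/H,1]$ and $g(y)\in[0,1]$. A member who receives the report $y$ reconsiders with probability $r(y)$, and otherwise keeps his action. If he reconsiders, he cooperates with probability $g(y)$. Every expectation function in [1] gives a rule with $r=1$. The lower limit on $r$ says that members reconsider at least once per horizon on average.

For a quantity $h$ that varies in time, write

$$\langle h\rangle_t=\frac1H\,E\int_t^\infty e^{-(s-t)/H}h(s)\,ds .$$

Fix a level $0<\phi<1/3$ and a tolerance $0<\varepsilon<c\phi$. The last inequality ensures that unconditional cooperation at level $\phi$ does not qualify. A rule, together with an initial history on $[-\tau,0]$, *sustains cooperation up to time $T$* if for every $t\in[0,T]$:

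1. $\langle f\rangle_t\ge\phi$ when everyone follows the rule.
2. No member can raise $\langle U_i\rangle_t$ by more than $\varepsilon$ by choosing his actions differently from time $t$ on, even with exact and undelayed knowledge of the whole past.

The *critical size* $n^*(H,\tau)$ is the largest $n$ for which some rule and history sustain cooperation up to time $n^6$. This duration serves to exclude transients. For comparison, the beliefs in [1] give $n^*=H(b/c-1)+b/c$ in the error-free case.

**Theorem.** *There is a constant $L$, depending only on $b,c,p,\phi,\varepsilon$, such that for all $H\ge L$:*

*(a) $n^*(H,0)\le LH\log H$.*

*(b) $n^*(H,\tau)\le (He^{\tau})^{100}$ for every $\tau$, and $n^*(H,\tau)\le L$ for $\tau\ge LH$.*

*(c) $n^*(H,\tau)\ge e^{\tau/L}$ for $L\log H\le\tau\le H/L$. The group may start from universal defection, and cooperation is sustained up to time $\exp(n^{1/5})$.*

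*Hence $\log n^*=\Theta(\tau)$ in the range of (c), and $\max_\tau\log n^*=\Theta(H)$ as $H\to\infty$.*

The upper bounds use only one deviation, which is to defect permanently. They therefore hold for uninformed deviators as well.

Throughout, $C$ denotes constants depending on the fixed parameters. Terms $o(1)$ vanish as $n\to\infty$, uniformly over rules, histories and deviations.

## 4. Limits on Group Size

### *The influence of one member*

A waking cooperator whose report has law $P_m$ switches with probability $\lambda_m=E_m[r(1-g)]$. A waking defector switches with probability $\rho_m=E_m[rg]$. Note that $\lambda_m+\rho_m\ge1/H$. When everyone follows the rule, $D$ rises and falls by one at the rates

$$a^+=(n-D(s))\,\lambda_{D(s-\tau)},\qquad a^-=D(s)\,\rho_{D(s-\tau)}. \tag{2}$$

Noise makes these probabilities vary slowly with $m$.

**Lemma 1.** *Let $0\le h\le1$ and $h_m=E_mh(y)$.*

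*(i) If $|m-m'|=1$, then $h_{m'}\le Ch_m$ and $(h_{m'}-h_m)^2\le Ch_m/n$.*

*(ii) If $n$ is large and $m\le n^{1/3}$, then $h_0/2-n^{-2}\le h_m\le2h_0+n^{-2}$.*

*Proof.* Changing one action multiplies the probability of any pattern of registered actions by at most $p/(1-p)$. This gives the first inequality. In view of it, and of the symmetry between the two actions, we may assume that $m'=m+1$ and $m\le n/2$.

Let a uniformly chosen cooperator defect. The likelihood ratio $\Lambda$ of the registered pattern is an average of $n-m\ge n/2$ independent bounded variables of mean one, and $h_{m+1}-h_m=E_m[(\Lambda-1)h]$. The Cauchy–Schwarz inequality completes (i). Hoeffding's inequality for $\Lambda$ gives $|h_{m+1}-h_m|\le n^{-2/5}h_m+n^{-3}$, and iterating gives (ii). ∎

Say that a member *quits* at time $t$ if he defects whenever he wakes after $t$. Choose the quitter uniformly at random, mark the resulting averages by $q$, and put

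$$\Delta_t=\langle f\rangle_t-\langle f\rangle^q_t .$$

Following the rule earns him $(b-c)\langle f\rangle_t$ on average, while quitting earns at least $b\langle f\rangle^q_t-c/H$. For large $H$, sustained cooperation therefore requires

$$\Delta_t\ge\Delta_*:=\frac{c\phi-\varepsilon}{2b}\qquad\text{for all }t\le n^6. \tag{3}$$

We show that this fails in groups that are too large.

### *Timely information*

Let $\tau=0$ and $n\ge LH\log H$. Put $\delta=\Delta_*/10$, $H'=H\log(1/\delta)$ and $T=n^6$. By taking $L$ large we make $n/(H'\log n)$ as large as we please, and in particular $H'/\delta\le n$. Our estimate will be uniform over rules, so by continuity we may assume $0<g<1$.

Eq. 2 now describes a birth–death chain. Let $\pi$ be its reversible measure and $\omega_m=\pi_m(n-m)\lambda_m$ the conductance between $m$ and $m+1$. Once a quitter has defected, the downward rate becomes $(m-1)\rho_m$. This *quitter's chain* has reversible measure $m\pi_m$ and conductances $m\omega_m$.

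Call $m\ge1$ *fragile* if the quitter's chain, started at $m$, reaches $m'=m+\lceil\delta n\rceil$ within time $H'$ with probability at least $\delta$. Let $F$ be the set of $m$ for which $m$ or $m+1$ is fragile. The next lemma says that the group abandons such states even when no one quits.

**Lemma 2.** *If everyone follows the rule, then from any initial state the expected time spent in $F$ during $[0,2T]$ is $O(T/n)$.*

*Proof.* Let $m$ be fragile. The Varopoulos–Carne bound [11] states that a nearest-neighbor chain with reversible measure $\nu$ goes from $m$ to $m'$ in $\ell$ steps with probability at most $2(\nu_{m'}/\nu_m)^{1/2}e^{-(m'-m)^2/2\ell}$. Count each ring as a step. There are more than $2nH'$ rings in time $H'$ with probability less than $\delta/2$, so

$$\frac\delta2\le4nH'\left(\frac{m'\pi_{m'}}{m\pi_m}\right)^{1/2}e^{-\delta^2n/4H'} .$$

For large $L$ this forces $\pi_{m'}\ge n^4\pi_m$.

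Starting from $m$, the total time spent at $m$ before reaching $m'$ is exponentially distributed. Its means for the original chain and the quitter's chain are

$$G=\pi_m\sum_{i=m}^{m'-1}\frac1{\omega_i},\qquad G^q=m\pi_m\sum_{i=m}^{m'-1}\frac1{i\omega_i}\ge\frac Gn .$$

Fragility gives $G^q\le H'/\delta\le n$, so $G\le n^2$. By reversibility, at any fixed time after reaching $m'$ the original chain is at $m$ with probability at most $\pi_m/\pi_{m'}\le n^{-4}$. Its expected time at $m$ during $[0,2T]$ is thus at most $3n^2$.

Fragility also gives $(n-m)\lambda_m\ge\delta/H'\ge1/n$. By Lemma 1, the rate from $m-1$ to $m$ is then at least $1/(Cn)$. The number of such jumps exceeds the number of exits from $m$ by at most one, and the latter has mean at most $3n^3$. Hence the expected time at $m-1$ is $O(n^4)$. Summing over $m$ gives $O(n^5)$. ∎

Now let the quitting time $t$ be uniform on $[0,T]$, and let $\sigma$ be the quitter's first ring after $t$. Until $\sigma$, quitting changes nothing. Lemma 2 therefore gives $P(D(t)\in F)=O(1/n)$ and, with the integral taken along the process in which no one quits,

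$$P(D(\sigma-)\in F)\le e^{-\sqrt n}+E\int_t^{t+\sqrt n}1\{D(s)\in F\}\,ds=O(n^{-1/2}).$$

Between $t$ and $\sigma$ the quitter's action is fixed. Comparing rates shows that $D$ is then dominated by a quitter's chain started at $\min(D(t)+1,n)$. After $\sigma$, $D$ is a quitter's chain started at $D(\sigma-)$ or $D(\sigma-)+1$. So with probability at least $1-2\delta-o(1)$, $D$ stays below $D(t)+2\delta n+4$ until $t+H'$.

Later times carry discount weight $\delta$. On average over $t$, then, $\langle f\rangle_t^q\ge Ef(t)-5\delta-o(1)$. The averages of $Ef(t)$ and $\langle f\rangle_t$ over $[0,T]$ differ by at most $H/T$. Hence $\Delta_t\le6\delta$ for some $t$. This contradicts Eq. 3 and proves (a).

### *Delayed information*

The other members cannot react to a quitter until a time $\tau$ has passed, so $\Delta_t\le1/n+e^{-\tau/H}$. This proves the second claim in (b).

For the first claim, assume that $H$ and $e^\tau$ are at most $n^{1/100}$. Put $t=\tau+1$, $t_1=n^{1/50}$ and $M=n^{1/8}$. Times after $t_1$ have discount weight $o(1)$. We show that near unanimity the group does not react, and that away from unanimity the quitter is hidden by the random timing of the others.

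**Lemma 3.** *Let a member quit at time $t$. With probability $1-o(1)$, if $D(s)\le2M$ for some $s\in[t,t_1]$, then $D\le n^{1/3}$ throughout $[s,t_1]$.*

*Proof.* A defector sleeps through a period $\tau+1$ with probability at least $n^{-1/100}/e$. Apply a Chernoff bound at time zero and at every ring up to $t_1$. With probability $1-o(1)$, $D$ never falls from above $n^{1/3}$ to $2M$ within such a period. If $s$ is the first time as in the statement, we may thus assume that $D\le n^{1/3}$ on $[s-\tau-1,s]$.

Suppose that $n\lambda_0<n^{1/4}$. By Lemma 1(ii), after $s$ the upward rate is at most $3n^{1/4}$ until $D$ exceeds $n^{1/3}$. Since $n^{1/4}t_1=o(n^{1/3})$, Markov's inequality gives the claim.

Suppose instead that $n\lambda_0\ge n^{1/4}$. While the present and delayed values of $D$ are at most $n^{1/3}$, it rises at rate at least $n^{1/4}/3$ and falls at rate at most $D$. From any multiple $s_0$ of $1/2$, and for as long as this condition holds, $D$ dominates the immigration–death chain with these rates started at zero. That chain exceeds $2M$ throughout $[s_0+\frac12,s_0+1]$, except with probability $e^{-n^{1/4}/C}$. A union bound over $s_0$ shows that, with probability $1-o(1)$, no such $s$ exists. ∎

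**Lemma 4.** *Let a random member quit at time $t$. There is a process $\tilde D$ whose law up to $t_1$ is within total variation distance $o(1)$ of the law of $D$ when no one quits. With probability $1-o(1)$, it satisfies $D-\tilde D\in\{0,1\}$ up to $t_1$ or the first time from $t$ on at which $\tilde D\le M$, whichever is earlier.*

*Proof.* Set $\tilde D=D$ up to time $t$. Afterwards let $\tilde D$ copy the jumps of the other members and ignore that of the quitter. Let $a^\pm$ be the rates that Eq. 2 assigns to the path of $\tilde D$.

If the quitter switches, a debt $D-\tilde D=1$ arises. We clear it at rate $R=\sqrt M$: by an extra upward jump if $a^+\ge a^-$, and otherwise by omitting a downward jump. Let $\zeta$ be the first time from $t$ on at which the quitter is defecting and there is no debt.

We abandon the construction when $\tilde D\le M$, or when $\tilde D\ge n-M$ before $\zeta$. From then on $\tilde D$ runs with exactly the rates $a^\pm$. Before $\zeta$ and before abandonment, $\max(a^+,a^-)\ge M/(2H)\gg R$. By Lemma 1, there are then enough downward jumps to omit.

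Let $\tilde a^\pm$ be the actual intensities of $\tilde D$. By Girsanov's formula for point processes [12] and Jensen's inequality, the relative entropy of its law with respect to that of Eq. 2 is at most

$$E\int_t^{t_1}\sum_\pm\frac{(\tilde a^\pm-a^\pm)^2}{a^\pm}\,ds .$$

The rates differ for three reasons.

- The number of other defectors differs from $\tilde D$ by at most one. The number of other cooperators differs from $n-\tilde D$ by at most one, and only before $\zeta$. This contributes $O(t_1/M)$.
- Reports about a time when the debt was outstanding reflect one extra defector. By Lemma 1(i) this costs $O(1)$ per unit time, for an expected time of at most $1/R$.
- Clearing the debt costs $O(R^2H/M)$ per unit time, again for an expected time of at most $1/R$.

The total is $O(t_1/M+1/R+RH/M)=o(1)$, and Pinsker's inequality gives the first claim.

Abandonment at $\tilde D\ge n-M$ requires the quitter to be cooperating at time $t$. If fewer than $\sqrt n$ members are cooperating, this has probability at most $n^{-1/2}$. Otherwise, with probability $1-o(1)$, the switch and the clearing take less than $\frac14\log n$, and more than $M$ cooperators sleep through that period. Since $\tilde D\le D$, the second claim follows. ∎

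For any path, let $\Psi$ be the discounted average over $[t,t_1]$ of the fraction cooperating, with that fraction replaced by one from the first moment at which there are at most $M$ defectors. When no one quits, $\langle f\rangle_t\le E\Psi(D)+o(1)$. When a member quits, Lemmas 3 and 4 give $\langle f\rangle_t^q\ge E\Psi(\tilde D)-o(1)$. The two expectations differ by $o(1)$, by Lemma 4. Hence $\Delta_t=o(1)$, which contradicts Eq. 3 and proves (b).

## 5. Enforcing Oscillations

We prove that there is a constant $L_0$ with the following property. If

$$n\ge L_0,\qquad L_0\log n\le\tau\le H/L_0,\qquad H\le\sqrt n, \tag{4}$$

then some rule sustains cooperation up to time $T=\exp(n^{1/5})$, starting from universal defection. Part (c) follows by taking $n=\lfloor e^{\tau/L_0}\rfloor$ and $L\ge3L_0$ large.

The group will cycle through three phases, each of length about $\tau$. In the first, everyone contributes. The second is a poll, in which the fraction cooperating records whether the first phase looked unanimous. The third is a tally, in which that fraction follows a running average of the poll. Wherever the tally is too high, contributions are withheld in the next round. A member can tell the phase from the size of his report.

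### *The rule*

Fix a small $\eta>0$ and put $u=\eta/1000$. Until the final step, constants may depend on $\eta$. The probability $q_m=P_m(y<1)$ increases with $m$, and by Stirling's formula

$$q_1-q_0=(2p-1)\,P\big(\mathrm{Bin}(n-1,p)=\lceil np\rceil-1\big)\ge c_0/\sqrt n$$

for some $c_0=c_0(p)>0$. With $\Phi$ the normal distribution function, set

$$v_m=u(4+q_m),\qquad \mu=\Phi\big(2(2p-1)uc_0\big)-\tfrac12,\qquad\kappa=\mu\eta,\qquad\gamma=\frac1{\kappa\tau}.$$

We take $L_0\ge16/\kappa^2$, so that $1/H\le\gamma\le1$ and $\gamma\log n\le\kappa/16$. The rule is as follows.

| Report | $r$ | $g$ | Purpose |
|---|---|---|---|
| $y\le(\frac12+\kappa)u$ | $1$ | $1$ | contribute |
| $(\frac12+\kappa)u<y\le2u$ | $1$ | $\eta$ | withhold |
| $2u<y\le6u$ | $\gamma$ | $u\,1\{y>v_0\}$ | tally |
| $6u<y\le60u$ | $1$ | $0$ | reset |
| $60u<y$ | $1$ | $4u+u\,1\{y<1\}$ | poll |

Let members $2,\dots,n$ follow the rule, and let member 1 behave arbitrarily. Let $N$ be the fraction cooperating among the followers. Define $x=0$ on $[-\tau,0]$ and

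$$\dot x(t)=\rho_m-(\rho_m+\lambda_m)\,x(t),\qquad m=D(t-\tau). \tag{5}$$

This equation is driven by the true delayed state, so it retains the effect of a single defector. We have

$$N(t)-x(t)=\int_0^t e^{-\int_s^t(\rho+\lambda)}\,dZ(s),$$

where $Z$ is a martingale with jumps of size $1/(n-1)$ at a total rate of at most $n$.

Since $\tau\le\sqrt n$, Bernstein's inequality for martingales shows that $Z$ oscillates by at most $n^{-1/8}$ over an interval of length $\tau$, except with probability $e^{-n^{1/4}/C}$. The weight in the integral is monotone in $s$, and it changes by a factor of at least $e$ over each such interval because $\rho+\lambda\ge\gamma$. Integration by parts then gives $|f-x|=O(n^{-1/8})$.

Combining this with Hoeffding's inequality and a union bound, we find that outside an event of probability $e^{-n^{1/4}/C}$ the following holds up to time $3T$: $f=x+o(1)$, and every report received at time $t$ equals $x(t-\tau)+o(1)$. We disregard the exceptional event from now on.

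### *The clock*

The succession of phases does not depend on member 1.

**Lemma 5.** *There are a constant $A$ and stopping times $0=s_0<s_1<\cdots$, with $3\tau\le s_{j+1}-s_j\le3\tau+A$, such that for all $t\in J=[A,\tau-1]$,*

$$x(s_j+t)\ge61u,\qquad 3u\le x(s_j+\tau+t)\le\tfrac{11}2u,\qquad x(s_j+2\tau+t)\le\tfrac32u .$$

*Moreover, $x(s_j+2\tau+A)\le u/3$.*

*Proof.* At first ignore the $o(1)$ errors in the reports. Assume inductively that $x$ has been below $2u$ during the period $\tau$ before $s_j$, as it has for $j=0$.

One of the first two rows then applies, so $\dot x\ge1000u-x$. Thus $x$ rises through $2u$ and $60u$ at times $e_1<e_2\le s_j+0.07$. These rows remain in force until $e_1+\tau$, when $x\ge900u$. Since $\dot x\ge-x$ always, $x\ge800u$ until $e_2+\tau$.

The poll row now gives $4u-x\le\dot x\le5u-x$. Within bounded time $x$ falls through $60u$ and $6u$, at times $e_3$ and $e_4$. Meanwhile $x-4u$ goes from $56u$ to $2u$, so $e_4-e_3\ge\log28$. This row remains in force until $e_3+\tau$, and $x$ approaches $[4u,5u]$ exponentially fast.

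The reset row follows for a time $e_4-e_3$. It gives $\dot x=-x$, which carries $x$ through $2u$ at a time $e_5$ and then below $6u/28<u/4$. From then until $s_{j+1}:=e_5+\tau$, the tally row gives $\dot x\le\gamma(u-x)$. Since $\gamma=o(1)$, this proves the stated bounds and restores the inductive hypothesis.

Finally, $x$ is within $u/2$ of $2u$, $6u$ or $60u$ only while crossing that level, at speed at least $u/2$. Errors in the reports therefore mix the adjacent rows for a time $o(1)$ at each change. This moves $x$ by $o(1)$, for which all the estimates leave room. Mixing of the first two rows is harmless, since both give $\dot x\ge\eta-x$. ∎

We call $[s_j,s_{j+1}]$ *round $j$*. By the lemma, the poll row applies during $s_j+\tau+J$, the tally row during $s_j+2\tau+J$, and the first two rows during $s_j+3\tau+J$. At those times the other rows enter Eq. 5 with weight at most $e^{-n/C}$.

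### *The tally*

Fix a round. For $t\in J$ define

$$d(t)=1\{D(s_j+t)>0\},\qquad\bar d(t)=\int_A^te^{-(t-t')}d(t')\,dt',\qquad S(t)=\frac{x(s_j+2\tau+t)}u .$$

Thus $d$ marks the lapses from unanimity and $S$ is the tally, with $0\le S(A)\le1/3$.

**Lemma 6.** *Given the past at time $s_j$, with probability $1-o(1)$,*

$$S(t)=S(A)e^{-\gamma(t-A)}+\gamma\int_A^te^{-\gamma(t-t')}\psi(t')\,dt'+o(1)\quad\text{for all }t\in J, \tag{6}$$

*where $0\le\psi\le1$. For $t\ge A+\log n$ we have $\psi(t)\ge\frac12+\mu\bar d(t)-o(1)$, and $\psi(t)=\frac12+o(1)$ if $d=0$ on $[t-\log n,t]$.*

*Proof.* Condition on the past at time $s_j+\tau+A$. The reports received during $s_j+\tau+J$ concern states that are already known, so the followers move independently during this period. For $t\ge A+\log n$, the poll row gives

$$E\,N(s_j+\tau+t)=v_0+\int_A^te^{-(t-t')}\big(v_{D(s_j+t')}-v_0\big)\,dt'+O(1/n).$$

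The integral is at least $uc_0\bar d(t)/\sqrt n$. It is $O(1/n)$ if $d=0$ on $[t-\log n,t]$.

Let $h(t)$ be the probability, given the followers' actions at time $s_j+\tau+t$, that a report on this state exceeds $v_0$, with member 1 counted as a defector. By Lemma 1, his true action changes this probability by $O(n^{-1/2})$. The tally row therefore gives $\dot S=\gamma(h-S+o(1))$.

Let $\psi(t)=Eh(t)$. This is the probability that a report formed from $n$ independent bits, each with mean in $[1-p,p]$, exceeds $v_0$. That report has mean $EN+O(1/n)$, and its standard deviation lies between $1/(C\sqrt n)$ and $1/(2(2p-1)\sqrt n)$. The Berry–Esseen theorem and the concavity of $\Phi$ on $[0,\infty)$ give both claims about $\psi$.

It remains to replace $h$ by $\psi$ in $I(t)=\gamma\int_A^te^{-\gamma(t-t')}h(t')\,dt'$. The Efron–Stein inequality [13] bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling each one. Take as variables the reconsiderations of one follower in one unit interval, together with their outcomes. There are $O(n\tau)$ of these.

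Resampling one of them alters that follower's action only until his next reconsideration after the interval. This duration has a bounded second moment, and during it $h$ changes by $O(n^{-1/2})$. Hence

$$\operatorname{Var}I(t)=O(n\tau\cdot\gamma^2/n)=O(1/\tau).$$

Both $I$ and its mean are $O(1/\tau)$-Lipschitz. Chebyshev's inequality with accuracy $\tau^{-1/4}$, applied on a grid of about $\tau^{1/4}$ points, proves Eq. 6. ∎

### *Reciprocity and recovery*

Call round $j$ *regular* if Eq. 6 holds and every member wakes during $s_j+3\tau+[A,A+2\log n]$. Given the past at its start, a round is regular with probability $1-o(1)$.

We first show that the group gives little more in one round than member 1 gave in the round before.

**Lemma 7.** *If round $j$ is regular, then*

$$\int_{s_{j+1}}^{s_{j+2}}f\le\min\Big(\tau,\int_{s_j}^{s_{j+1}}k_1\Big)+6\eta\tau .$$

*Proof.* Let $W(t)=\gamma\int_A^te^{-\gamma(t-t')}\bar d(t')\,dt'$, which lies in $[0,1]$. Since $\gamma\log n\le\kappa/16$, Lemma 6 gives

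$$S(t)\ge\tfrac12-\tfrac12e^{-\gamma(t-A)}+\mu W(t)-\kappa .$$

On the set $B=\{t\in J:S(t)\le\frac12+2\kappa\}$ we therefore have $W\le3\eta+e^{-\gamma(t-A)}/(2\mu)$. Integrating $\dot{\bar d}=d-\bar d$ and $\dot W=\gamma(\bar d-W)$ gives $\int_JW\ge\int_Jd-1-1/\gamma$. As $1/\gamma=\mu\eta\tau$ and $\mu<\frac12$,

$$|B|\le\int_J(1-W)+\int_BW\le\int_J(1-d)+4\eta\tau+1 .$$

The last integral measures time spent in unanimity, so it is at most the minimum in the statement.

At time $s_j+3\tau+t$ we have $\dot x\le1-x$ for $t\in B$, and $\dot x=\eta-x+o(1)$ for $t\in J\setminus B$. The integral of $x$ over these times is at most $|B|+\eta\tau+o(\tau)$. In the rest of round $j+1$, $x\le6u$ except for a bounded time. Since $f=x+o(1)$, the lemma follows. ∎

Next we show that cooperation builds up by itself, both at the start and after a false alarm. Put $j_0=\lceil4/\kappa^2\rceil$.

**Lemma 8.** *If everyone follows the rule, then any round preceded by $j_0+1$ consecutive regular rounds contains a period of unanimous cooperation of length at least $(1-\eta)\tau$.*

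*Proof.* Let $\ell_j$ be the largest $t\in J$ such that, in round $j$, $S\le(1+\kappa)/2$ on $[A,t]$. Everyone who wakes during $s_j+3\tau+[A,\ell_j]$ contributes. If round $j$ is regular, then in round $j+1$

$$d=0\quad\text{on }[A+2\log n,\ \ell_j-A]. \tag{7}$$

Suppose that round $j+1$ is also regular, and consider the $t\in J$ with $t\le\ell_j+\kappa^2\tau/4$. By Lemma 6, $\psi=\frac12+o(1)$ for these $t$, outside a set of measure at most

$$3\log n+A+\kappa^2\tau/4\le\kappa^2\tau/2 .$$

Eq. 6 then gives $S\le\frac12+\kappa/4+o(1)$ on this range. Hence $\ell_{j+1}\ge\min(\ell_j+\kappa^2\tau/4,\ \tau-1)$. After $j_0$ such steps $\ell=\tau-1$, and Eq. 7 gives the claim. ∎

To finish, take $L_0\ge j_0/\eta^2$, fix $t\le T$, and cut the time after $t$ into windows of length $j_0\tau/\eta$. Windows beyond $2T$ have negligible weight. Within each window the discount factor varies by a factor $1+O(\eta)$. A window holds a bounded number of rounds, and with probability $1-o(1)$ all of them are regular. Its first $j_0+1$ rounds and its two incomplete rounds fill a fraction $O(\eta)$ of it.

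Lemmas 7 and 8 thus give, for large $n$ and with absolute implied constants,

$$\langle f\rangle_t\ge\tfrac13-O(\eta)\qquad\text{if everyone follows the rule,} \tag{8}$$

$$\langle f\rangle_t\le\min\big(\tfrac13,\langle k_1\rangle_t\big)+O(\eta)\qquad\text{whatever member 1 does.} \tag{9}$$

By symmetry and Eq. 8, following the rule earns each member at least $(b-c)/3-O(b\eta)$. By Eq. 9, any deviation earns

$$b\langle f\rangle_t-c\langle k_1\rangle_t\le(b-c)\langle f\rangle_t+O(c\eta)\le\frac{b-c}3+O(b\eta).$$

Choosing $\eta$ small and then $L_0$ large gives both conditions of Section 3 under Eq. 4. This proves (c).

## 6. Conclusion

We have determined, up to constants in the exponent, how large a group of memoryless members can be when independent noisy reports must deter free riding to within a fixed tolerance. With timely information, no rule exceeds the linear size found in [1] by more than a logarithm. Sizes beyond every power of the horizon require a delay at least of order $\log n$, and a delay and a horizon of that order suffice.

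The construction has limitations. Its constants are very large, so it says nothing about the groups of about ten simulated in [1]. The equilibrium is approximate, since the contributions made during the poll and the tally are rare but not individually rewarded. The rule lies outside the five classes of expectations in [1], because it randomizes and slows down during the tally. We do not know whether a rule with $r=1$ can do as well, or whether exponentially large groups can cooperate more than a third of the time.

For the design of organizations, the value of timely information depends on how members respond to it. A delay that destabilizes an opportunistic group can, under another rule, let a very large group hold each of its members to account.
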